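\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\Lambda_{\mathrm P}}
\newcommand{\LR}{\Lambda_{\mathrm R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Minimax Regret Auctions with an Arbitrary Floor\\ and a Regular Ceiling on Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller faces $n$ buyers whose values are i.i.d.\ draws from an unknown distribution. She evaluates a dominant-strategy mechanism by its worst-case regret relative to the revenue she could earn if she knew the values. Anunrojwong, Balseiro and Besbes proved that a second-price auction with a random reserve is optimal when she knows only an upper bound on values. Later work added a lower bound on values and multiple units.

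We solve the problem when the whole demand curve is known to lie between a floor and a ceiling. The floor is arbitrary, so it can encode any number of lower bounds on quantiles. The ceiling must have finite mean and be regular (a concave revenue curve suffices), and it may have unbounded support. The supply may be one item, several identical units, or positions with log-concave weights. For every $n$ we construct a saddle point in quasi-closed form. The optimal mechanism is a Vickrey auction with a random reserve and random pooling intervals, each of which starts at a price where the floor binds. When the floor is nonzero, the construction also gives the maximin ratio. Without regularity of the ceiling, a saddle point can fail to exist already with two buyers and one item.

\medskip\noindent
\textbf{Keywords}: robust mechanism design, minimax regret, quantile information, pooling, position auctions.
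\end{abstract}

\section{Introduction}

The optimal auction of \citet{Myerson81} is computed from the distribution of the buyers' values. Sellers seldom know that distribution, and since \citet{Wilson87} a large literature has asked what they should do instead. \citet{ABB22} gave an exact answer in a basic case. If one item is sold to $n$ buyers with i.i.d.\ values in $[0,1]$, then a second-price auction with an explicit random reserve minimizes worst-case regret among all dominant strategy incentive compatible (DSIC) mechanisms. That theorem has been extended to values in $[a,b]$ \citep{ABB23} and then to $k$ identical units \citep{A27}.

In these results the seller knows a range for the values and nothing about the probabilities within it. She often knows more. Past sales may show that at least half of the buyers accept one price and at least a tenth accept a higher one. She may also be unable to name a largest possible value, while being confident that the tail decays at some rate. \citet{ABB22} list side information, including quantiles and samples, as an open direction.

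This paper treats information of the form
\[
\ell(v)\;\le\;\Pr(v_i\ge v)\;\le\;u(v)\qquad\text{for all } v\ge 0 .
\]
We call $\ell$ the \emph{floor}, $u$ the \emph{ceiling}, and the set of distributions between them a \emph{band}. A known range $[a,b]$ is the band whose floor and ceiling come from point masses at $a$ and $b$.

\subsection{Summary of Main Contributions}

\paragraph{An optimal mechanism.} Theorem~\ref{thm:main} gives an optimal DSIC mechanism, a worst-case distribution and the minimax regret for every $n$, every floor, and every ceiling that is regular in the sense of Definition~\ref{def:regular}. It covers all position auctions with log-concave weights, which include the sale of one item and of $k$ units. Table~\ref{tab:compare} compares its scope with the earlier results, whose i.i.d.\ problems are special cases.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l}
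 & Floor & Ceiling & Supply\\\hline
\citet{ABB22} & none & point mass & one item\\
\citet{ABB23} & point mass & point mass & one item\\
\citet{A27} & point mass & point mass & $k$ units\\
Theorem~\ref{thm:main} & arbitrary & regular, possibly unbounded & log-concave positions
\end{tabular}
\caption{Exact minimax regret results for $n$ i.i.d.\ buyers over all DSIC mechanisms.}
\label{tab:compare}
\end{table}

\paragraph{Its structure.} The mechanism ranks buyers by their bids, rejects bids below a random reserve, and treats the bids in each of several random intervals as tied. The lower endpoints of these intervals are read off a concave hull of the floor's revenue curve. Without a floor there are no such intervals. A Vickrey auction with a random reserve is therefore optimal under every regular ceiling (Corollary~\ref{cor:nofloor}), which removes the bounded support assumption from the theorem of \citet{ABB22}.

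\paragraph{The role of regularity.} The floor needs no assumption, but the ceiling does. Proposition~\ref{prop:nosaddle} exhibits a three-point ceiling for which the game with two buyers and one item has no saddle point.

\paragraph{Consequences.} For a nonzero floor we obtain the maximin ratio (Corollary~\ref{cor:ratio}). For one item, values in $[0,1]$ and one known quantile, the minimax regret has a simple formula (Proposition~\ref{prop:one}). With three buyers, for instance, learning that the median is at least $0.8$ lowers it from $0.3093$ to $0.1680$, and no second-price auction with a random reserve attains the lower figure.

\subsection{Related Work}

The closest papers are those in Table~\ref{tab:compare}, and we build on them directly. From \citet{ABB22} we take the model and the method of verifying a saddle point by maximizing regret separately at each price. \citet{ABB23} introduced auctions that pool all bids below a random threshold, together with the $\lambda$-regret that unifies regret and ratio. \citet{A27} showed that random reserves and such pooling auctions suffice for $k$ units. In the latter two papers there is a single pool, and it starts at the lowest possible value. A general floor calls for several pools, each with an unknown mass of buyers below it. Those papers also treat affiliated values, which we do not.

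With one buyer the problem is one of pricing. \citet{BS08} and \citet{EM10} solve it for a known range, and \citet{BS11} study neighborhoods of a given distribution. \citet{ABaB23} and \citet{ABB24} study quantile information. With several buyers, the i.i.d.\ restriction makes Nature's problem nonlinear. Recent results for i.i.d.\ buyers maximize worst-case revenue given the means of order statistics \citep{BCTYZ26} or the distribution of an order statistic \citep{TW26}.

Lower bounds on demand are also used in learning auctions from samples. An optimal auction for one distribution earns at least as much under any stochastically larger one \citep{DHP16}, and \citet{GHZ19} exploit this by designing for a lower confidence bound. Under regret it is not enough to design for the floor, since higher demand also raises the benchmark. A monotonicity property of the same kind is nevertheless one ingredient of our proof. Revenue curves and ironing are due to \citet{Myerson81} and \citet{BR89}.

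\section{Problem Formulation}

There are $n\ge1$ buyers with i.i.d.\ values $v_i\ge 0$. A buyer who receives the quantity $x_i$ and pays $p_i$ has utility $v_ix_i-p_i$. The supply consists of positions with weights $\beta_1\ge\dots\ge\beta_n\ge0$, where $\beta_1>0$. We assume throughout that the weights are \emph{log-concave}: $\beta_j^2\ge\beta_{j-1}\beta_{j+1}$ for $1<j<n$. One item corresponds to $(1,0,\dots,0)$, and $k$ units to $k$ ones followed by zeros. Weights that decay geometrically or linearly also qualify.

\paragraph{Seller's problem.} The class $\cM$ consists of all measurable direct mechanisms $m=(x,p)$ such that, for all profiles $\mathbf v$, buyers $i$, reports $\hat v_i$ and sets of buyers $A$,
\begin{align*}
v_ix_i(\mathbf v)-p_i(\mathbf v)&\ge\max\{0,\;v_ix_i(\hat v_i,\mathbf v_{-i})-p_i(\hat v_i,\mathbf v_{-i})\},\\
x_i(\mathbf v)\ge0,\qquad \textstyle\sum_{i\in A}x_i(\mathbf v)&\le\beta_1+\dots+\beta_{|A|}.
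\end{align*}
Mechanisms may be randomized, in which case $x$ and $p$ are expectations.

We describe a distribution by its \emph{demand curve} $d(v)=\Pr(v_i\ge v)$. Let $\Rev(m,d)$ be the expected revenue. The benchmark is the first-best revenue $\FB(d)=\E\sum_j\beta_jv^{(j)}$, where $v^{(1)}\ge\dots\ge v^{(n)}$ are the ordered values. The $\lambda$-regret is
\[
\Reg_\lambda(m,d)=\lambda\,\FB(d)-\Rev(m,d),
\]
and $\lambda=1$ gives ordinary regret.

\paragraph{Admissible distributions.} Given demand curves $\ell\le u$, let $\cD$ be the set of demand curves $d$ with $\ell\le d\le u$. Atoms and gaps in the support are allowed. We seek
\[
\mathcal R^*_\lambda=\inf_{m\in\cM}\sup_{d\in\cD}\Reg_\lambda(m,d).
\]
A pair $(m^*,d^*)\in\cM\times\cD$ is a \emph{saddle point} if
\[
\Reg_\lambda(m^*,d)\le\Reg_\lambda(m^*,d^*)\le\Reg_\lambda(m,d^*)\qquad\text{for all }m\in\cM,\ d\in\cD .
\]
In that case $m^*$ is optimal and $\mathcal R^*_\lambda=\Reg_\lambda(m^*,d^*)$.

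For $q\in(0,1]$ let $V_d(q)=\max\{v:d(v)\ge q\}$. This function is nonincreasing and left-continuous, and $d(v)\ge q$ if and only if $V_d(q)\ge v$. The \emph{revenue curve} of $d$ is $qV_d(q)$, with value $0$ at $q=0$. If $d$ has finite mean, its revenue curve is upper semicontinuous and is continuous at $0$. Let $L$ and $U$ be the revenue curves of $\ell$ and $u$. Then $d\in\cD$ exactly when its revenue curve lies between $L$ and $U$.

\begin{definition}\label{def:regular}
The ceiling $u$ is \emph{regular} if it has finite positive mean and $U$ is concave on $[0,\bar q]$ and nonincreasing on $[\bar q,1]$, where $\bar q$ is the smallest maximizer of $U$.
\end{definition}

\subsection{Problem Formulation Discussion}

\paragraph{The ceiling.} Every concave revenue curve with finite positive mean satisfies Definition~\ref{def:regular}. An upper bound $b$ on values gives $U(q)=bq$. Uniform, exponential and finite-mean Pareto ceilings are other examples. Regularity restricts only the bound, and the distributions in $\cD$ need not be regular.

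\paragraph{The floor.} Statements $\Pr(v_i\ge w_j)\ge z_j$ define a floor that is a step function. So does a sample of size $N$: the empirical demand curve lowered by $\sqrt{\log(1/\delta)/(2N)}$ lies below the true one with probability at least $1-\delta$, for $\delta\le1/2$ \citep{Massart90}. The revenue curves of such floors have many jumps, which is why we place no condition on $L$.

\section{Analysis of Minimax Regret for a Band}\label{sec:main}

In this section $u$ is regular. We first describe the auctions and distributions that appear in the result.

\begin{definition}\label{def:auction}
Fix a \emph{reserve} $\rho\ge0$ and at most countably many disjoint intervals $[\alpha_j,\tau_j)\subset[\rho,\infty)$, called \emph{pools}. The \emph{Vickrey auction with this reserve and these pools} rejects bids below $\rho$ and rounds each bid in a pool down to the pool's lower endpoint. It assigns positions in decreasing order of the resulting bids, breaking ties uniformly at random. Payments are $p_i(\mathbf v)=v_ix_i(\mathbf v)-\int_0^{v_i}x_i(v,\mathbf v_{-i})\dd v$.
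\end{definition}

The allocation is monotone, so these auctions and their mixtures belong to $\cM$.

\paragraph{Candidate distributions.} For $t\in(0,\bar q]$, let $C_t$ be the least nondecreasing concave function on $[0,1]$ that lies above $U$ on $[0,t]$ and above $L$ on $[t,1]$. Put
\[
R_t=\min\{U,C_t\},\qquad V_t(q)=R_t(q)/q,
\]
and let $d_t$ be the demand curve with revenue curve $R_t$. It belongs to $\cD$ by Lemma~\ref{lem:geometry} below.

\paragraph{Plans.} The supply enters through the polynomial $W$ and the elasticity $e$ of its derivative:
\[
W(q)=\sum_{j=1}^n\beta_j\Pr(\mathrm{Bin}(n,q)\ge j),\qquad e(q)=-\frac{qW''(q)}{W'(q)},
\]
with $e(1)\in[0,\infty]$ defined as a limit. For one item, $W(q)=1-(1-q)^n$. For $0<q<z\le1$ define
\[
\LP(q,z)=\frac{\int_q^z(z-y)(-W''(y))\dd y}{\int_q^z(z-y)W'(y)\dd y/y},
\qquad
\LR(q,z)=\frac{W'(q)}{\int_q^zW'(y)\dd y/y},
\]
and set $\LP(q,q)=e(q)$ and $\LR(q,q)=\infty$.

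After $t$, the curve $C_t$ runs straight to a point of the floor or stays flat. A plan records which of these happens, and where.

\begin{definition}\label{def:plan}
A \emph{plan at $t\in(0,\bar q]$} is one of the following.
\begin{itemize}
\item A \emph{pooling plan} is a point $z\in[t,1]$ such that some line of nonnegative slope through $(t,U(t))$ and $(z,L(z))$ lies weakly above $L$ on $[t,1]$. (Thus $z=t$ requires $L(t)=U(t)$.) Its \emph{index} is $\LP(t,z)$. For this plan put
\[
K=\{q\in[z,1]:C_t(q)=L(q)\},\qquad h=\max K,\qquad s=\max\{q:U(q)\ge C_t(h)\}.
\]
\item A \emph{reserve plan} is a point $s\in[t,1]$ such that $L\le U(t)$ on $[t,1]$, $U\ge U(t)$ on $[t,s]$, and $U\le U(t)$ on $(s,1]$. Its \emph{index} is $\LR(t,s)$. For this plan put $K=\emptyset$ and $h=t$.
\end{itemize}
The \emph{gaps} of a plan are the connected components of $(t,h)\setminus K$.
\end{definition}

A plan with finite index $\kappa$ defines the following auction. Draw $\xi$ uniformly from $(0,1)$. For each gap $(y_0,y_1)$, use the pool $[V_t(y_1),V_t(\theta))$, where
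\begin{equation}\label{eq:theta}
\theta=\sup\bigl(\{y_0\}\cup\{q\in(y_0,y_1):\xi\,\LP(q,y_1)\le\kappa\}\bigr).
\end{equation}
Use the reserve $V_t(\theta_0)$, where
\begin{equation}\label{eq:theta0}
\theta_0=\sup\bigl(\{h\}\cup\{q\in(h,s):\xi\,\LR(q,s)\le\kappa\}\bigr).
\end{equation}

\begin{theorem}[Optimal mechanism and minimax regret]\label{thm:main}
Suppose that the weights are log-concave, the ceiling $u$ is regular, and the floor $\ell\le u$ is arbitrary. Let $\lambda>0$. There is a largest $t^*\in(0,\bar q]$ at which some plan has index $\kappa_1\le\lambda$. Let $m_1$ be the auction of that plan.
\begin{itemize}
\item If $t^*=\bar q$, let $m^*=m_1$.
\item If $t^*<\bar q$, some plan at $t^*$, possibly the same one, has a finite index $\kappa_2\ge\lambda$. Let $m_2$ be its auction. Let $m^*$ run $m_1$ with probability $\omega$ and $m_2$ otherwise, where $\omega\kappa_1+(1-\omega)\kappa_2=\lambda$.
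\end{itemize}
Then $(m^*,d_{t^*})$ is a saddle point of $\Reg_\lambda$ on $\cM\times\cD$. The minimax $\lambda$-regret is
\begin{equation}\label{eq:value}
\mathcal R^*_\lambda=\max_{0<t\le\bar q}\int_0^1\bigl(\lambda V_t(q)-C_t'(q)\bigr)W'(q)\dd q,
\end{equation}
and the maximum is attained at $t^*$.
\end{theorem}

\paragraph{Remark.} The proof that $m^*$ is a best response to $d_{t^*}$ applies to all Bayesian incentive compatible, interim individually rational mechanisms. A seller who is told the distribution and may use such mechanisms therefore has the same worst-case regret.

\paragraph{Remark on the case without a floor.} If $L=0$, there are no pooling plans, and reserve plans have no gaps. This gives the following.

\begin{corollary}\label{cor:nofloor}
If the weights are log-concave, $u$ is regular, and $\ell(v)=0$ for all $v>0$, then a Vickrey auction with a random reserve and no pools is minimax optimal.
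\end{corollary}

For one item, values in $[0,1]$ and $\lambda=1$, the only plan at $t$ is the reserve plan $s=1$. Hence $t^*$ solves $(1-t)^{n-1}=\int_t^1(1-y)^{n-1}\dd y/y$, and the reserve has distribution function $1/\LR(t^*/v,1)$ on $[t^*,1]$. These are the constant $r_n^*$ and the distribution $\Phi_n^*$ in Theorem~1 of \citet{ABB22}.

\subsection{Key Ideas for the Proof of Theorem~\ref{thm:main}}

Without pools, regret is an integral over prices $v$ of a function of $d(v)$, so Nature's problem can be solved one price at a time. A pool $[\alpha,\tau)$ destroys this structure, because its revenue depends jointly on $d(\alpha)$ and $d(\tau)$. The difficulty is absent when $\alpha$ is the lowest possible value, since then $d(\alpha)=1$.

Three observations overcome it. First, the revenue of a pool is nondecreasing in $d(\alpha)$. If the pool starts at a price where $d_t$ meets the floor, we may replace $d(\alpha)$ by its lower bound. This gives a separable upper bound on regret that is exact at $d_t$. Second, log-concavity of the weights makes each term of that bound unimodal, so first-order conditions suffice. The rules \eqref{eq:theta} and \eqref{eq:theta0} solve those conditions.

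Third, each plan yields a saddle point for one particular $\lambda$, namely its index. For an irregular floor the index can jump as $t$ varies. At a jump, however, the two plans share the distribution $d_t$. Since $\Reg_\lambda(m,d)$ is linear in $(\lambda,m)$, mixing their auctions covers the values of $\lambda$ in between.

\subsection{Revenue of a Vickrey Auction with a Reserve and Pools}

The results of this subsection are proved in Appendix~\ref{app:main}. Define
\[
B(y)=W(y)-yW'(y),\qquad S(y,z)=\int_0^1W'(y+r(z-y))\dd r,\qquad I(y,z)=W(y)-yS(y,z).
\]
Thus $B(y)$ is the intercept of the tangent to $W$ at $y$, and $B'=eW'$. Similarly, $I(y,z)$ is the intercept of the chord of $W$ between $y$ and $z$. For $y\ne z$,
\begin{equation}\label{eq:I}
I(y,z)=\frac{zW(y)-yW(z)}{z-y},\qquad
\partial_1I(y,z)=z\,\frac{W'(y)-S(y,z)}{z-y}=\frac{z}{(z-y)^2}\int_y^z(z-r)(-W''(r))\dd r .
\end{equation}
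Call a price \emph{free} if it is at least the reserve and lies in no pool.

\begin{proposition}\label{prop:revenue}
If $d$ has finite mean, then $\FB(d)=\int_0^\infty W(d(v))\dd v=\int_0^1V_d(q)W'(q)\dd q$, and the auction of Definition~\ref{def:auction} earns
\begin{equation}\label{eq:revenue}
\rho\,W(d(\rho))+\sum_j(\tau_j-\alpha_j)\,I\bigl(d(\tau_j),d(\alpha_j)\bigr)+\int_{v\text{ free}}B(d(v))\dd v .
\end{equation}
\end{proposition}

Log-concavity of the weights is used only through the next lemma.

\begin{lemma}\label{lem:supply}
\begin{enumerate}
\item[(a)] On $[0,1)$, the function $W'$ is positive, nonincreasing and log-concave, and $e$ is nondecreasing. If the weights are all equal then $e=0$. Otherwise $e>0$ on $(0,1]$.
\item[(b)] The function $I$ is nonnegative and nondecreasing in each argument on $[0,1]^2$. For each $z$, the ratio $\partial_1I(y,z)/W'(y)$ is nondecreasing in $y\in[0,1)$.
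\item[(c)] On $\{0<q\le z\le1\}$, the functions $\LP$ and $\LR$ are continuous with values in $[0,\infty]$ and nondecreasing in $q$. They satisfy
\[
e(q)\le\LP(q,z)\le\min\{e(z),\LR(q,1)\},\qquad e(q)\le\LR(q,z).
\]
\end{enumerate}
\end{lemma}

We also need the shape of the candidate distributions and a compactness property of plans.

\begin{lemma}\label{lem:geometry}
For each $t\in(0,\bar q]$, the function $R_t$ is the revenue curve of some $d_t\in\cD$, and $d_{\bar q}=u$. For any plan at $t$ the following hold.
\begin{enumerate}
\item[(a)] For a pooling plan, $K$ is compact and contains $z$. For either kind of plan, $h\le s$, and $C_t$ is affine on each gap and constant on $[h,1]$.
\item[(b)] $R_t=C_t$ on $[0,s]$, and $d_t(v)=u(v)$ whenever $v>V_t(t)$ or $v<V_t(s)$.
\item[(c)] $d_t(V_t(q))=q$ in each of the following cases: $q\in[h,s]$; $q\le s$ and $V_t(q)<V_t(t)$; $q$ is in the closure of a gap on which $V_t$ is not constant.
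\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:plans}
There is a plan at every $t\in(0,\bar q]$. For each $\varepsilon>0$, the pooling plans $(t,z)$ with $t\ge\varepsilon$ form a compact set, and so do the reserve plans $(t,s)$ with $t\ge\varepsilon$. Every plan at $t$ has index at most $\LR(t,\bar q)$, which is finite for $t<\bar q$ and tends to $0$ as $t\downarrow0$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
In Steps 1 and 2, fix a plan at $t$ with finite index $\kappa$, and let $m$ be its auction. Write $C=C_t$ and $V=V_t$. We show that $(m,d_t)$ is a saddle point of $\Reg_\kappa$.

On a gap, $V(q)=\varphi+c/q$ for constants $\varphi,c\ge0$. If $c=0$, then $V=V(t)$ on the gap and its pool is always empty. We ignore such gaps.

\medskip\noindent\textbf{Step 1 (Nature's optimality).} By Lemma~\ref{lem:supply},
\begin{equation}\label{eq:e}
e\le\kappa\text{ on }[0,t],\qquad\text{and, for a pooling plan,}\quad e\ge\kappa\text{ on }[z,1].
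\end{equation}

We first find the laws of the thresholds. For $q$ in a gap $(y_0,y_1)$ let $P(q)=\Pr(\theta\ge q)$, and for $q\in(h,s)$ let $P(q)=\Pr(\theta_0\ge q)$. On a gap we have $\LP(q,y_1)\ge\kappa$. For the gap $(t,z)$ this follows from monotonicity in $q$, and for the later gaps from \eqref{eq:e} and $\LP(q,y_1)\ge e(q)$. In the same way $\LR(q,s)\ge\kappa$ on $(h,s)$. Hence $P(q)=\kappa/\LP(q,y_1)$ on a gap and $P(q)=\kappa/\LR(q,s)$ on $(h,s)$. With $N(q)=\int_q^{y_1}(y_1-y)(-W''(y))\dd y$, these identities read
\begin{align}
P(q)N(q)&=\kappa\int_q^{y_1}(y_1-y)W'(y)\frac{\dd y}{y}&&\text{on a gap }(y_0,y_1),\label{eq:Ppool}\\
P(q)W'(q)&=\kappa\int_q^{s}W'(y)\frac{\dd y}{y}&&\text{on }(h,s).\label{eq:Pres}
\end{align}
If all weights are equal, a pooling plan has $\kappa=0$, and on its gaps $N=0$ and $P=1$. So \eqref{eq:Ppool} holds in that case too.

On each of these intervals $P$ is smooth and nonincreasing, and the threshold has density $-P'$. An atom of $\theta$ at $y_1$ gives an empty pool. If $h<s$, then $\theta_0$ has no atom at $s$. Atoms at the left endpoints $y_0$ and $h$ can occur only at points of $K$. Indeed, the only left endpoint that can lie outside $K$ is $t$, and in that case $P(t+)=1$ by the definition of the index.

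Now let $d\in\cD$. For $q\in K$ we have $V(q)=L(q)/q$, so
\begin{equation}\label{eq:floor}
d(V(q))\ge\ell(V(q))\ge q\qquad(q\in K).
\end{equation}
Take the expectation of \eqref{eq:revenue} over $\xi$. In every pool term, replace $d(V(y_1))$ by $y_1$. In the terms that come from atoms at left endpoints, also replace $d(V(y_0))$ by $y_0$ and $d(V(h))$ by $h$. All these quantiles are in $K$. By \eqref{eq:floor} and the monotonicity of $I$ and $W$, the replacements can only lower the revenue. By Lemma~\ref{lem:geometry}(c), they change nothing when $d=d_t$. The atoms now contribute a constant $A$ that does not depend on $d$. In the terms that come from the densities, substitute $v=V(q)$. All revenue terms are nonnegative with a finite total, so we may rearrange them to obtain
\begin{equation}\label{eq:H}
\Reg_\kappa(m,d)\le\int_0^\infty H(v,d(v))\dd v-A,\qquad\text{with equality for }d=d_t,
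\end{equation}
where, apart from countably many $v$,
\[
H(v,y)=\begin{cases}
\kappa W(y)-B(y)&\text{(i) }v>V(t),\\[2pt]
\kappa W(y)-B(y)&\text{(ii) }v=V(q),\ q\in K,\\[2pt]
\kappa W(y)-P(q)B(y)+P'(q)\dfrac{q(y_1-q)}{y_1}\,I(y,y_1)&\text{(iii) }v=V(q),\ q\text{ in a gap }(y_0,y_1),\\[6pt]
\kappa W(y)-P(q)B(y)+qP'(q)W(y)&\text{(iv) }v=V(q),\ q\in(h,s),\\[2pt]
\kappa W(y)&\text{(v) }v<V(s).
\end{cases}
\]
Cases (ii)--(iv) cover $V(s)<v<V(t)$, and in them $q=d_t(v)$ by Lemma~\ref{lem:geometry}(c). In (iii) and (iv), $P(q)$ is the probability that $v$ is free. The last terms in those two cases come from $(V(q)-V(y_1))/|V'(q)|=q(y_1-q)/y_1$ on a gap and $V(q)/|V'(q)|=q$ on $(h,s)$.

We check that $H(v,d(v))\le H(v,d_t(v))$ in each case.
\begin{enumerate}
\item[(i)] Here $d(v)\le u(v)=d_t(v)<t$, and $\partial_yH=(\kappa-e(y))W'(y)\ge0$ for $y<t$ by \eqref{eq:e}.
\item[(ii)] Here $d(v)\ge q=d_t(v)\ge z$ by \eqref{eq:floor}, and $H(v,\cdot)$ is nonincreasing on $[z,1]$ by \eqref{eq:e}.
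\item[(iii)] Since $P\ge0\ge P'$, Lemma~\ref{lem:supply} shows that $\partial_yH(v,y)/W'(y)$ is nonincreasing in $y\in[0,1)$. Any stationary point is therefore a global maximum. By \eqref{eq:I} and $N'(q)=(y_1-q)W''(q)$,
\[
\partial_yH(v,q)=\kappa W'(q)+qP(q)W''(q)+\frac{qP'(q)N(q)}{y_1-q}=\kappa W'(q)+\frac{q\,(PN)'(q)}{y_1-q},
\]
which vanishes by \eqref{eq:Ppool}.
\item[(iv)] Again $\partial_yH(v,y)/W'(y)$ is nonincreasing, and $\partial_yH(v,q)=\kappa W'(q)+q(PW')'(q)=0$ by \eqref{eq:Pres}.
\item[(v)] Here $d(v)\le u(v)=d_t(v)$, and $W$ is increasing.
\end{enumerate}
With \eqref{eq:H}, this proves $\Reg_\kappa(m,d)\le\Reg_\kappa(m,d_t)$.

\medskip\noindent\textbf{Step 2 (Seller's optimality).} Let $\Pi(t)=\int_0^1C'(q)W'(q)\dd q$. We first show that no mechanism earns more than $\Pi(t)$ under $d_t$. This is Myerson's argument, arranged to allow atoms, and it does not use the plan.

Write $v_i=V(Q_i)$ with independent uniform $Q_i$. Buyer $i$'s interim allocation $X_i$ is nondecreasing. Let $A_r=\{v:X_i(v)>r\}$, which is empty or a half-line with infimum $w_r$. By the envelope formula and individual rationality, the interim payment at $v$ is at most
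\[
vX_i(v)-\int_0^vX_i(w)\dd w=\int_0^{\beta_1}w_r\mathbf 1\{v\in A_r\}\dd r .
\]
Put $q_r=\Pr(v_i\in A_r)$. The event $\{v_i\in A_r\}$ agrees almost surely with $\{Q_i\le q_r\}$, so
\[
w_rq_r\le R_t(q_r)\le C(q_r)=\E\bigl[C'(Q_i)\mathbf 1\{v_i\in A_r\}\bigr].
\]
Revenue is therefore at most $\E\sum_iC'(Q_i)x_i(\mathbf v)$. As $C'$ is nonnegative and nonincreasing, this is at most $\E\sum_j\beta_jC'(Q_{(j)})$, where $Q_{(j)}$ is the $j$th smallest quantile. The last expression equals $\Pi(t)$ because $\sum_j\beta_j\Pr(Q_{(j)}\le q)=W(q)$.

Next we show that $m$ earns $\Pi(t)$ under $d_t$ for every $\xi$. On a gap with $V(q)=\varphi+c/q$, the identity $(W(q)/q)'=-B(q)/q^2$ and \eqref{eq:I} give
\[
\int_{V(y_1)}^{V(\theta)}B(d_t(v))\dd v=c\int_\theta^{y_1}\frac{B(q)}{q^2}\dd q
=c\left(\frac{W(\theta)}{\theta}-\frac{W(y_1)}{y_1}\right)=(V(\theta)-V(y_1))\,I(\theta,y_1).
\]
So removing the pools does not change \eqref{eq:revenue}. With reserve $\rho=V(\theta_0)$ and no pools, the revenue is
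\begin{equation}\label{eq:reserve}
\rho W(\theta_0)+\int_0^{\theta_0}(V(q)-\rho)B'(q)\dd q
=C(\theta_0)W'(\theta_0)-\int_0^{\theta_0}CW''\dd q=\int_0^{\theta_0}C'W'\dd q .
\end{equation}
This equals $\Pi(t)$, since $\theta_0\ge h$ and $C$ is constant on $[h,1]$.

\medskip\noindent\textbf{Step 3 (Choice of $t^*$).} By Lemma~\ref{lem:plans}, plans with index at most $\lambda$ exist for small $t$. By compactness and the continuity of the index, there is a largest $t^*$ with such a plan.

Suppose $t^*<\bar q$. Take plans at points decreasing to $t^*$. Their indices exceed $\lambda$. A subsequence of one kind converges to a plan at $t^*$, whose index $\kappa_2$ is at least $\lambda$ and is finite by Lemma~\ref{lem:plans}. Then
\[
\Reg_\lambda(m^*,d)=\omega\Reg_{\kappa_1}(m_1,d)+(1-\omega)\Reg_{\kappa_2}(m_2,d),
\]
and $d_{t^*}$ maximizes both terms by Step 1. If instead $t^*=\bar q$, then
\[
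\Reg_\lambda(m^*,d)=\Reg_{\kappa_1}(m_1,d)+(\lambda-\kappa_1)\FB(d),
\]
and $d_{t^*}=u$ again maximizes both terms.

In either case Step 2 shows that $m^*$ maximizes revenue under $d_{t^*}$. So we have a saddle point, and $\mathcal R^*_\lambda=\lambda\FB(d_{t^*})-\Pi(t^*)$. Step 2 also gives $\mathcal R^*_\lambda\ge\lambda\FB(d_t)-\Pi(t)$ for every $t$. This proves \eqref{eq:value}.
\end{proof}

\section{Other Objectives and Other Families of Distributions}\label{sec:other}

\subsection{The Maximin Ratio}

We pass from $\lambda$-regret to the ratio as in \citet{ABB23}.

\begin{corollary}\label{cor:ratio}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $\ell(w)>0$ for some $w>0$. Then
\[
\sup_{m\in\cM}\inf_{d\in\cD}\frac{\Rev(m,d)}{\FB(d)}=\min_{0<t\le\bar q}\frac{\int_0^1C_t'W'\dd q}{\int_0^1V_tW'\dd q}.
\]
The mechanism of Theorem~\ref{thm:main}, with $\lambda$ equal to this number, attains the supremum.
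\end{corollary}

\begin{proof}
The function $\lambda\mapsto\mathcal R^*_\lambda$ is Lipschitz with constant $\FB(u)$, and $\mathcal R^*_1\ge0$. It is negative for small $\lambda$, because the reserve $w$ always earns at least $wW(\ell(w))>0$. Let $\lambda^*$ be a zero. The optimal mechanism for $\lambda^*$ has ratio at least $\lambda^*$ on $\cD$. By \eqref{eq:value}, $\Pi(t)\ge\lambda^*\FB(d_t)$ for all $t$, with equality at $t^*$. Finally, no mechanism earns more than $\Pi(t^*)$ under $d_{t^*}$.
\end{proof}

\subsection{Mixtures and Subfamilies}

Regret is linear in the joint distribution, so the saddle point of Theorem~\ref{thm:main} persists if Nature may use mixtures of i.i.d.\ distributions from $\cD$. It also persists on any subfamily that contains $d_{t^*}$. In particular, if $d_{t^*}$ meets a constraint $\Pr(v_i\ge w)\ge z$ with equality, the seller gains nothing from learning that equality holds.

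\subsection{Irregular Ceilings}

The saddle point does not extend to all ceilings, even to step functions.

\begin{proposition}\label{prop:nosaddle}
Consider one item, two buyers and $\lambda=1$. Let the floor correspond to the value $a$ with probability $z$, and $0$ otherwise. Let the ceiling correspond to the value $1$ with probability $z/4$, the value $1/2$ with probability $3z/4$, and $0$ otherwise. There are $z\in(0,1)$ and $a\in(0,1/2)$ for which regret has no saddle point on $\cM\times\cD$.
\end{proposition}

The proof is in Appendix~\ref{app:nosaddle}. Informally, the dip in $U$ forces the seller to pool bids over an interval with neither endpoint fixed by the floor. Nature then gains by perturbing demand near both endpoints at once.

\section{Optimal Mechanism and Performance with One Known Quantile}

\subsection{Structure of the Optimal Mechanism}

Consider one item, $n\ge2$ buyers, values in $[0,1]$ and $\lambda=1$. Let
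\[
D(t)=(1-t)^n-\int_t^1(1-t/v)^n\dd v .
\]
This is the integral in \eqref{eq:value} for the revenue curve $\min\{q,t\}$. Without further information the minimax regret is $D(r_n^*)$, where $\LR(r_n^*,1)=1$.

\begin{proposition}\label{prop:one}
In this setting, suppose the seller knows that $\Pr(v_i\ge w)\ge z$, where $0<w<1$ and $1/n<z\le1$. Put $r=wz$. The equation $\LP(t,z)=1$ has a unique solution $t_z$, which lies in $[r_n^*,z)$, and
\[
\mathcal R_1^*=\begin{cases}
D(r_n^*)&\text{if }r\le r_n^*,\\
D(r)&\text{if }r_n^*\le r\le t_z,\\[2pt]
\dfrac{(z-r)D(t_z)+(r-t_z)D(z)}{z-t_z}&\text{if }r>t_z .
\end{cases}
\]
If $r>t_z$, no second-price auction with a random reserve is minimax optimal.
\end{proposition}

\begin{proof}
Here $e(q)=(n-1)q/(1-q)$ is strictly increasing. The proof of Lemma~\ref{lem:supply}(c) then shows that $\LP(\cdot,z)$ and $\LR(\cdot,1)$ are strictly increasing. The former rises from $0$ to $e(z)>1$ and is at most the latter. This gives the claim about $t_z$.

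We have $U(q)=q$, while $L(q)=wq$ for $q\le z$ and $L(q)=0$ for $q>z$. The only plans are the pooling plan $z$ for $t\le r$ and the reserve plan $s=1$ for $t\ge r$. If $r\le t_z$, it follows that $t^*=\max\{r,r_n^*\}$ and $C_{t^*}(q)=\min\{q,t^*\}$. If $r>t_z$, then $t^*=t_z$ and
\[
C_{t^*}(q)=(1-\varphi)\min\{q,t_z\}+\varphi\min\{q,z\},\qquad\varphi=\frac{r-t_z}{z-t_z}>0 .
\]
Since $R_t=C_t$, the integral in \eqref{eq:value} is linear in $C_t$, and the formula follows.

Let $r>t_z$. Any optimal mechanism must earn $\Pi(t^*)$ under $d_{t^*}$ and must have $d_{t^*}$ as a worst case. By the calculation \eqref{eq:reserve}, a reserve in $(w,1]$ earns $\int_0^\theta C_{t^*}'W'\dd q<\Pi(t^*)$ for some $\theta<z$. A reserve above $1$ earns nothing. So an optimal random reserve would be at most $w$ almost surely. Each price $v\in(w,1)$ would then contribute $n\,d(v)(1-d(v))^{n-1}$ to regret, and this is maximized only at $d(v)=1/n$. But $d_{t^*}$ is strictly decreasing on $(w,1)$. Replacing it by $1/n$ on $(w,1]$ is admissible and strictly raises regret, a contradiction.
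\end{proof}

The information thus helps only if the revenue $wz$ that it guarantees from one buyer exceeds $r_n^*$. In the middle regime the seller randomizes between the auctions of the two plans. In the last regime she fixes the reserve at $w$ and pools the bids between $w$ and a random threshold.

\subsection{The Value of Knowing the Median}

Take $n=3$ and $z=1/2$. Then $D(t)=-3t\log t-\frac92t+6t^2-\frac32t^3$, with $r_3^*\approx0.139$ and $t_z\approx0.268$. A natural alternative is the second-price auction with reserve $w$. By Proposition~\ref{prop:revenue}, its regret is
\[
\int_0^w\bigl(W(d(v))-W(d(w))\bigr)\dd v+\int_w^13d(v)(1-d(v))^2\dd v,
\]
whose supremum over the band is $w/8+4(1-w)/9$. Table~\ref{tab:median} compares the two.

\begin{table}[h]
\centering
\begin{tabular}{l|cccccc}
$w$ & 0.2 & 0.4 & 0.5 & 0.6 & 0.8 & 0.9\\\hline
Optimal mechanism & 0.3093 & 0.2937 & 0.2663 & 0.2337 & 0.1680 & 0.1351\\
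Second price with reserve $w$ & 0.3806 & 0.3167 & 0.2847 & 0.2528 & 0.1889 & 0.1569
\end{tabular}
\caption{Worst-case regret with three buyers, values in $[0,1]$, and $\Pr(v_i\ge w)\ge1/2$.}
\label{tab:median}
\end{table}

\section{Conclusion}

We have found a minimax regret auction for i.i.d.\ buyers whose demand lies between an arbitrary floor and a regular ceiling, for any log-concave position weights. A random reserve suffices when only the ceiling is known. A floor adds pools, each starting at a price where it binds.

The minimax regret for irregular ceilings, and hence for general two-sided quantile information, remains open. Proposition~\ref{prop:nosaddle} shows that it cannot always be obtained from a saddle point with a single distribution. We also leave open weights that are not log-concave, affiliated values, and the benchmark of optimal revenue under a known distribution.

\appendix

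\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:revenue}]
The formulas for $\FB$ follow from $\sum_j\beta_j\Pr(v^{(j)}\ge v)=W(d(v))$. The total payment at a profile is
\[
\int_0^\infty\Bigl(\sum_{i:\,v_i\ge v}x_i(\mathbf v)-\sum_{i:\,v_i\ge v}x_i(v,\mathbf v_{-i})\Bigr)\dd v .
\]
We take expectations of the two sums at each $v$ that is not an atom of the distribution.

If $v<\rho$, they are $W(d(\rho))$ and $0$.

If $v$ is free, the buyers with values above $v$ take the top positions, so the first expectation is $W(d(v))$. A bid of $v$ receives $\E\beta_{1+\mathrm{Bin}(n-1,d(v))}=W'(d(v))/n$ on average, so the second is $d(v)W'(d(v))$. The difference is $B(d(v))$.

If $v$ is in a pool $[\alpha,\tau)$, put $y=d(\tau)$ and $z=d(\alpha)$. Break ties in favor of the smallest of independent uniform labels. A bid in the pool with label $r$ is beaten by each rival independently with probability $y+r(z-y)$. Every bid in the pool therefore receives $S(y,z)/n$ on average. The two expectations are $W(y)+(d(v)-y)S(y,z)$ and $d(v)S(y,z)$, and their difference is $I(y,z)$.
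\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:supply}]
(a) Let $f(q)=W'(q)/n=\E\beta_{1+\mathrm{Bin}(n-1,q)}$, which is positive on $[0,1)$. Its derivative is a combination of the differences $\beta_{j+1}-\beta_j\le0$ with coefficients that are positive on $(0,1)$. So $f'<0$ on $(0,1)$ unless the weights are all equal.

That Bernstein polynomials inherit log-concavity is known \citep{Goodman89}, and we include a proof. For $n\le2$, $f$ is affine. For $n\ge3$, fix $q$. The map $b_j\mapsto\tilde b_j=(1-q)b_j+qb_{j+1}$ preserves nonnegative nonincreasing log-concave sequences, since
\[
\tilde b_j^2-\tilde b_{j-1}\tilde b_{j+1}=(1-q)^2(b_j^2-b_{j-1}b_{j+1})+q^2(b_{j+1}^2-b_jb_{j+2})+q(1-q)(b_jb_{j+1}-b_{j-1}b_{j+2})\ge0 .
\]
Applying it $n-3$ times to the weights leaves three numbers with $c_1^2\ge c_0c_2$. At the point $q$,
\begin{gather*}
f=(1-q)^2c_0+2q(1-q)c_1+q^2c_2,\qquad f'=(n-1)\bigl((1-q)(c_1-c_0)+q(c_2-c_1)\bigr),\\
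f''=(n-1)(n-2)(c_0-2c_1+c_2).
\end{gather*}
Hence $\frac{(f')^2}{(n-1)^2}-\frac{ff''}{(n-1)(n-2)}=c_1^2-c_0c_2\ge0$, which implies $ff''\le(f')^2$. Finally, $e(q)=q\cdot(-\log f)'(q)$ is a product of nonnegative nondecreasing functions.

(b) By \eqref{eq:I}, $I$ is symmetric, $I(0,z)=0$, and $\partial_1I\ge0$. For $r\in(0,1)$ and $y\ne z$, let $\sigma_r(y)\ge0$ be the slope of the chord of the convex function $-\log W'$ between $y$ and $(1-r)y+rz$. Both endpoints increase with $y$, so $\sigma_r$ is nondecreasing. By \eqref{eq:I},
\[
\frac{\partial_1I(y,z)}{W'(y)}=z\int_0^1J_r(\sigma_r(y),y)\dd r,
\]
where
\[
J_r(\sigma,y)=\frac{1-\exp(-\sigma r(z-y))}{z-y}=\int_0^r\sigma\exp(-\sigma r'(z-y))\dd r'.
\]
The first expression gives $\partial_\sigma J_r=r\exp(-\sigma r(z-y))>0$. The second shows that $J_r$ is nondecreasing in $y$ for $\sigma\ge0$. The claim follows, and it extends to $y=z$ by continuity.

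(c) The number $\LP(q,z)$ is the average of $e$ over $[q,z]$ with weight $(z-y)W'(y)/y$. It therefore lies between $e(q)$ and $e(z)$, is nondecreasing in $q$, and is continuous up to the diagonal. Since $\max\{z-y,0\}$ is nonincreasing in $y$ and $e$ is nondecreasing, Chebyshev's integral inequality bounds $\LP(q,z)$ by the average of $e$ over $[q,1]$ with weight $W'(y)/y$. The same bound holds for $z=q<1$. That average is $(W'(q)-W'(1))/\int_q^1W'(y)\dd y/y\le\LR(q,1)$.

Next, $W'(q)\ge\int_q^z(-W''(y))\dd y\ge e(q)\int_q^zW'(y)\dd y/y$, so $\LR(q,z)\ge e(q)$. It follows that $\partial_q\log\LR(q,z)=(\LR(q,z)-e(q))/q\ge0$. Continuity at the diagonal follows from $\LR(q,z)\ge1/\log(z/q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Write $C=C_t$. The function $U^+(q)=U(\min\{q,\bar q\})$ is nondecreasing, concave and at least $U$. So $C\le U^+$, and in particular $C=U$ on $[0,t]$ and $C$ is continuous. Both $U(q)/q$ and $C(q)/q$ are nonincreasing and left-continuous, so $R_t$ is a revenue curve. It lies between $L$ and $U$. For $t=\bar q$ we have $C=U^+$ and $R_t=U$.

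(a) For a reserve plan, $C(q)=U(\min\{q,t\})$ and the claims are immediate. Consider a pooling plan. If $z>t$, its line has slope at most $(U^+(z)-U(t))/(z-t)\le U'(t-)$. Following $U$ up to $t$ and the line afterwards therefore gives a nondecreasing concave majorant. So $C$ is at most the line on $[t,z]$, and by concavity it equals the line there. Thus $z\in K$, which is also clear if $z=t$. The set $K$ is closed because $L$ is upper semicontinuous.

On each later gap we have $C>L$, and $C-L$ is locally bounded away from zero. If $C$ were not affine there, replacing it by a short chord would give a smaller majorant. Next, let $f$ equal $U$ on $[0,t]$ and $L$ on $(t,1]$. Since $f\le f(z)$ on $[0,z]$, the last maximizer of $f$ is at least $z$. At that point $C=f$, and beyond it $C=\max f>f$. So that point is $h$, and $C$ is constant on $[h,1]$. Finally, $U(h)\ge C(h)$ gives $h\le s$.

(b) On $[0,\bar q]$ we have $C\le U^+=U$. For $\bar q\le q\le s$ we have $C(q)\le C(h)\le U(s)\le U(q)$. Hence $R_t=C$ on $[0,s]$. On $(s,1]$ we have $U\le C(h)=C$. Thus $V_t=V_u$ on $(0,t]\cup(s,1]$, and $V_t\le V_u$ everywhere. For $v>V_t(t)$ or $v<V_t(s)$, the sets $\{V_t\ge v\}$ and $\{V_u\ge v\}$ therefore coincide, so $d_t(v)=u(v)$.

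(c) In each case $V_t(q)=C(q)/q$, so it suffices to show that $C(q')/q'<C(q)/q$ for every $q'>q$. Otherwise concavity and $C(0)=0$ would make $C$ linear, with positive slope, on some $[0,q']$ with $q'>q$. Each of the three conditions rules this out.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plans}]
\emph{Existence.} If $L(t)=U(t)$, then $z=t$ is a pooling plan, with slope $U(t)/t$. If $L\le U(t)$ on $[t,1]$, then $s=\max\{q:U(q)\ge U(t)\}$ is a reserve plan. In the remaining case, $(L(q)-U(t))/(q-t)$ is upper semicontinuous on $(t,1]$, negative near $t$, and somewhere positive. It attains its maximum, and any maximizer is a pooling plan.

\emph{Compactness.} Note that $U$ is continuous on $[0,\bar q]$. Let pooling plans $(t_j,z_j)$ converge to $(t,z)$ with $t>0$. Their slopes can be taken in $[0,U(t_j)/t_j]$, so a subsequence of the lines converges to a line through $(t,U(t))$ that lies above $L$ on $[t,1]$. Since $L(z)\ge\limsup_jL(z_j)$, this line meets $L$ at $z$. For reserve plans, the three defining inequalities pass to the limit on $(t,1]$, $(t,s)$ and $(s,1]$. They hold trivially at $t$, and $U(s)\ge U(t)$ follows from left-continuity.

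\emph{The bound.} A reserve plan has $s\ge\bar q$, since otherwise $t<\bar q$ and $U(\bar q)\le U(t)$. Also, $\LR$ is nonincreasing in its second argument. With Lemma~\ref{lem:supply}(c), this bounds every index by $\LR(t,\bar q)$. The bound tends to zero because $\int_0^{\bar q}W'(y)\dd y/y=\infty$.
\end{proof}

\section{Proofs from Section~\ref{sec:other}}\label{app:nosaddle}

We use Myerson's theorem in the following form \citep{Myerson81,MS10}. Suppose that two i.i.d.\ buyers have bounded values, and let $C$ be the least nondecreasing concave majorant of their revenue curve. Then some DSIC, individually rational auction of one item earns $2\int_0^1C(q)\dd q$.

\begin{proof}[Proof of Proposition~\ref{prop:nosaddle}]
Notation is local to this proof. The admissible distributions are $(1-z)\delta_0+zG$, where $G$ is a distribution on $[a,1]$ with $G((\frac12,1])\le\frac14$. Put $\eta=2(1-z)/z$. We choose $a$ as a function of $\eta$ and show that there is no saddle point for large $\eta$. Unless stated otherwise, limits and $o(1)$ terms refer to $\eta\to\infty$.

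\medskip\noindent\textbf{Step 1 (A distribution).} Let $\gamma(q)=(\eta+2-2q)/q$ and $g=1-1/(2\eta)$. For large $\eta$, the intermediate value theorem gives $t\in(0,\frac14)$ such that
\[
\int_\Omega(1-q)\gamma(q)\dd q=(1-t)^2,\qquad\Omega=[t,\tfrac14]\cup[g,1].
\]
Then $t\to\frac14$, $\int_t^{1/4}\gamma\to\frac34$ and $\int_g^1\gamma\to\frac12$. Hence $J=2(1-t)-\int_\Omega\gamma\to\frac14$ is positive for large $\eta$. Let $c+\varphi q$ be the line through $(t,t)$ and $(g,g/2)$, and set $a=c+\varphi$ and $b=4c+\varphi$. Then $a<\frac12<b<1$ and
\[
\varphi\to\tfrac13,\qquad c\to\tfrac16,\qquad b\to1,\qquad\eta(\tfrac12-a)\to\tfrac1{12}.
\]
Let $G^*$ have value $1$ at quantiles in $(0,t]$, value $\varphi+c/q$ at $q\in\Omega$, and value $\frac12$ at quantiles in $(\frac14,g]$. It has atoms at $\frac12$ and $1$. Its remaining mass is $o(1)$ and has a positive density on $(a,\frac12)\cup(b,1)$. Let $Y,Y'$ be independent draws from $G^*$.

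Write $x(v|v')$ and $p(v|v')$ for a buyer's allocation and payment when the rival bids $v'$. Let $\sigma(v')\ge0$ be the utility of value $a$. Put $\psi(1)=1$ and $\psi(v)=\varphi$ for $v<1$, so that $\E\psi(Y)=a$. The envelope formula gives, for every $v'$,
\begin{equation}\label{eq:virtual}
\E\,p(Y|v')=\E[\psi(Y)x(Y|v')]-\sigma(v')-\frac14\int_{1/2}^b\bigl(x(v|v')-x(\tfrac12|v')\bigr)\dd v .
\end{equation}
Here we used $\Pr(Y\ge v)=c/(v-\varphi)$ where $G^*$ has a density, and $(b-\frac12)/4=(\frac12-\varphi)(g-\frac14)$. A buyer with value zero pays at most zero. So the optimal DSIC revenue under $(1-z)\delta_0+zG^*$ satisfies
\begin{equation}\label{eq:optstar}
\OPT\le z^2\bigl(\eta a+\E\max\{\psi(Y),\psi(Y')\}\bigr)=z^2\Bigl(\eta a+2\int_0^1\min\{q,c+\varphi q\}\dd q\Bigr).
\end{equation}

\medskip\noindent\textbf{Step 2 ($G^*$ maximizes $\FB-\OPT$).} Let an admissible $G$ have revenue curve $R$, with least nondecreasing concave majorant $C$. The seller can reject bids below $a$, charge $a$ if one bid remains, and run Myerson's auction for $G$ if two remain. Hence
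\[
z^{-2}(\FB-\OPT)\le\int_0^1R\gamma\dd q-2\int_0^1C\dd q-\eta a .
\]
On $[t,1]$, the measure $\pi=\gamma\mathbf 1_\Omega\dd q+J\delta_1$ has the same mass and first moment as $2\dd q$. The difference $\pi-2\dd q$ is positive on $\Omega$ and negative on $(\frac14,g)$. Subtracting from $C$ its secant line through $\frac14$ and $g$ shows that $2\int_t^1C\dd q\ge\int C\dd\pi\ge\int R\dd\pi$. Therefore
\[
z^{-2}(\FB-\OPT)\le\int_0^tR\,(\gamma-2)\dd q+\int_{1/4}^gR\gamma\dd q-JR(1)-\eta a .
\]
Admissibility gives $R(q)\le q$, $R(q)\le q/2$ for $q>\frac14$, and $R(1)\ge a$. So $G^*$ maximizes the right side. By \eqref{eq:optstar}, every inequality in this step is an equality for $G^*$, and so is \eqref{eq:optstar} itself.

Suppose now that a saddle point exists, with mechanism $m$. Its value is the maximum of $\FB-\OPT$. It follows that $m$ is revenue optimal for $G^*$, and that $G^*$ is a worst case for $m$. By averaging over the buyers' labels, we may take $m$ symmetric.

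\medskip\noindent\textbf{Step 3 (First-order conditions).} Equality in \eqref{eq:optstar} forces $x(Y|0)=1$ almost surely and $\sigma(0)=0$, so $p(v|0)\le a$ on $[a,1]$. It also forces, almost surely,
\begin{equation}\label{eq:face}
\begin{gathered}
x(Y|Y')+x(Y'|Y)=1,\qquad x(Y|1)=0\text{ if }Y<1,\\
\sigma(Y')=0,\qquad x(\cdot|Y')\text{ is constant on }[\tfrac12,b).
\end{gathered}
\end{equation}
Let $\Gamma(v,v')=\max\{v,v'\}-p(v|v')-p(v'|v)$, and put $\Psi(G)=\eta\int v\dd G+\iint\Gamma\dd G\dd G$. The regret of $m$ under $G$ is at least $z^2(\Psi(G)-\eta a)$, with equality at $G^*$. So $G^*$ maximizes $\Psi$. Since $\Gamma$ is bounded below, $\Psi$ is finite on all admissible $G$.

Let $f(v)=\eta v/2+\E\,\Gamma(v,Y')$. Nature may move a small mass within $[a,\frac12]$ or within $(\frac12,1]$. Hence $f(v)\le f(v')$ for every $v$ and $G^*$-almost every $v'$ in the same one of these two intervals. Let $X(v)=\E\,x(v|Y')$. By \eqref{eq:virtual} and \eqref{eq:face}, $\E\,p(Y'|v)\le a-\varphi X(v)$, with equality for $G^*$-almost every $v<1$. Therefore, on $[a,1)$,
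\[
f(v)\ge\frac{\eta v}2+\E\max\{v,Y'\}-(v-\varphi)X(v)+\int_a^vX(w)\dd w-a,
\]
with equality $G^*$-almost everywhere. Letting $v\uparrow b$ and $v'\downarrow b$ shows that $X$ has no jump at $b$. By monotonicity and \eqref{eq:face},
\begin{equation}\label{eq:nojump}
x(b+|Y')=x(\tfrac12|Y')\quad\text{almost surely}.
\end{equation}
Taking $v=\frac12$ and $v'\downarrow a$ gives $(\frac12-\varphi)(X(\frac12)-X(a+))\ge\frac\eta2(\frac12-a)$. Thus
\begin{equation}\label{eq:rise}
X(\tfrac12)-X(a+)\ge\tfrac14-o(1).
\end{equation}

\medskip\noindent\textbf{Step 4 (Second-order conditions).} For small $\epsilon>0$ let
\[
H_1=\delta_1-G^*(\,\cdot\mid(b,b+\epsilon)),\qquad H_2=\delta_{1/2}-G^*(\,\cdot\mid(a,a+\epsilon)),\qquad\Gamma_{ij}=\iint\Gamma\dd H_i\dd H_j .
\]
The distribution $G^*+r_1H_1+r_2H_2$ is admissible for all small $r_1,r_2$ of either sign. So the matrix $(\Gamma_{ij})$ is negative semidefinite, and $\Gamma_{12}^2\le\Gamma_{11}\Gamma_{22}$. By \eqref{eq:face}, revenue at $(Y,Y')$ lies in $[a,\max\{Y,Y'\}]$ almost surely. Hence $|\Gamma_{11}|\le4$ and $|\Gamma_{22}|\le4(\frac12-a)$. It follows that $\Gamma_{12}=o(1)$, uniformly in $\epsilon$.

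For $G^*$-almost every $v'\le\frac12$ and almost every $v\in(b,1)$, the envelope formula and \eqref{eq:face} give
\[
\Gamma(1,v')=\tfrac12x(\tfrac12|v')+o(1),\qquad
\Gamma(v,v')=\tfrac12\bigl(1-x(v|v')+x(\tfrac12|v')\bigr)+o(1).
\]
The errors are bounded by an absolute constant times $(1-b)+(\frac12-a)$. Let $\epsilon\downarrow0$. By \eqref{eq:nojump}, the second expression has averages $\frac12+o(1)$ at $v'=\frac12$ and on any fixed interval of values $v'$. We therefore shrink the interval in $H_1$ first and the interval in $H_2$ afterwards. This is allowed because the bound on $\Gamma_{12}$ holds for any two interval lengths. Using $x(\frac12|\frac12)=\frac12$ and $x(\frac12|v')=1-x(v'|\frac12)$, we obtain
\[
x(\tfrac12|\tfrac12)-x(a+|\tfrac12)=o(1).
\]
Also $x(\frac12|1)=0$, and $Y'\in\{\frac12,1\}$ with probability $1-o(1)$. Hence $X(\frac12)-X(a+)=o(1)$, which contradicts \eqref{eq:rise} for large $\eta$.
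\end{proof}

\end{document}
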